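# A Four-Point Proof of the Convergence Rate of LEASGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Leader-Follower Elastic Averaging SGD (LEASGD) is a decentralized learning algorithm whose main guarantee is a three-term bound on the mean squared distance from the workers to the optimum. In this paper, we give a short proof of that bound on its whole range of parameters. A noise-free round is the gradient of a single function, and four Taylor remainders of this function show that the round contracts toward the optimum. The proof starts from the definitions of strong convexity and smoothness and invokes no optimization theorem. It uses no co-coercivity inequality, Hessian, eigenvalue or coupled recursion. It also yields a stronger bound, which is attained and which remains valid when the workers are re-paired in every round.

## 1 Introduction

Decentralized training replaces the parameter server by direct exchanges between workers. In LEASGD, introduced by Cheng *et al.* [1], workers with low loss (leaders) are tied to workers with high loss (followers) by the elastic force of EASGD [2]. The main theorem of [1], its Proposition 1, bounds the error of one follower and $p$ leaders on a strongly convex problem.

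However, the known routes to such a bound pass through several intermediate results. Zhang *et al.* [2] analyze EASGD by starting from Nesterov's strengthened co-coercivity inequality [3, Theorem 2.1.12], expanding each update, and coupling the recursions of the workers and the center. Yuan *et al.* [4] view decentralized gradient descent as gradient descent on a penalized objective, so that textbook rates can be quoted (see also [5]). The sharp textbook rate rests on the same inequality. The most direct treatment we know is that of Larsson and Michelusi [6], who write gradient differences through a "mean Hessian" and bound eigenvalues. For once-differentiable objectives, they construct that matrix using Nesterov's inequality again.

To remove these intermediate results, we treat the identity term, the gradient step and the elastic force together, as the gradient of one possibly nonconvex function. The step-size condition of [1] is exactly what makes the Taylor remainder of this function small in absolute value. One four-term identity then gives the contraction, and one scalar recursion gives the theorem.

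The ingredients have earlier sources. The gradient viewpoint is that of [2, 4], and the contraction factor $1-\eta\mu$ is known for gradient methods [6]. The four-point argument is the one used by Berger *et al.* [7, Theorem 4.1] and by Wachsmuth and Wachsmuth [8, Lemma 2.1] to characterize Lipschitz gradients. Our contribution is to apply it directly to a whole LEASGD round, and to show that the three-term bound is a weakening of the resulting recursion. Everything we use is proved below.

## 2 Leader-Follower Algorithm and Privacy-preserving Scheme

### 2.1 Problem Setting

There are $m$ workers. Worker $j$ holds a vector $w_t^j\in\mathbb R^n$ and a differentiable objective $f_j$. We make two assumptions.

**(A1)** The $f_j$ have a common minimizer $w^*$, and there are constants $0<\mu\le L$ such that, for all $w,v\in\mathbb R^n$,

$$
\frac\mu2\|v\|^2\le f_j(w+v)-f_j(w)-\langle\nabla f_j(w),v\rangle\le\frac L2\|v\|^2. \tag{1}
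$$

**(A2)** The stochastic gradients are $g_t^j=\nabla f_j(w_t^j)+\xi_t^j$, with $E[\xi_t^j\mid\mathcal F_t]=0$ and $E\|\xi_t^j\|^2\le\sigma_1^2$. Here $\mathcal F_t$ is the history before the gradients of round $t$ are drawn. The starting points are deterministic.

The main text of [1] leaves its hypotheses and proof to a supplement, which is not part of the arXiv source and which we have not seen. We therefore use the standard hypotheses of the strongly convex analysis in [2], whose notation [1] follows. The condition used there,

$$\mu\|v\|^2\le\langle\nabla f(w+v)-\nabla f(w),v\rangle\le L\|v\|^2,$$

gives (1) by integration along a segment.

We require neither identical objectives nor independent noise across workers. A common minimizer is necessary. Indeed, if $\eta>0$ and all workers start at $w^*$ without noise, the bound (5) below says that they stay there, which forces $\nabla f_j(w^*)=0$.

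### 2.2 Decentralized Leader-Follower Topology

Let $\eta\ge0$ be the learning rate and $\rho$ the elastic factor, and put $\alpha=\eta\rho$ and $\beta=p\alpha$. Let $P_t$ be the set of leader-follower pairs that communicate in round $t$. We assume that $P_t$ is $\mathcal F_t$-measurable and that every worker lies in at most $p$ pairs. Each pair exerts equal and opposite forces on its two members, so the synchronous update is

$$
w_{t+1}^j=w_t^j-\eta g_t^j+\alpha\sum_{i:\{i,j\}\in P_t}(w_t^i-w_t^j). \tag{2}
$$

The subsystem of [1] is the case $m=p+1$, with one follower paired to $p$ leaders. Rule (2) also covers a single active pair, rounds without communication, random re-pairing and recategorization of the pools.

### 2.3 Privacy-preserving Scheme

The private version of LEASGD clips each gradient to norm at most $C$ and adds Gaussian noise with covariance $\sigma_2^2C^2I_n$. Our concern is only the effect of this added noise on convergence.

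## 3 Analysis

**Convergence Rate Analysis.** Define

$$
d_t=\frac1m\sum_{j=1}^mE\|w_t^j-w^*\|^2,\qquad c_0=\max_j\|w_0^j-w^*\|^2, \tag{3}
$$

and

$$
q=1-\eta\mu,\qquad\gamma=\frac{2\eta\mu L}{\mu+L},\qquad h=\frac{p(1-\gamma)}{p+1}.
$$

**Proposition 1 (Convergence rate of $d_t$).** *Assume (A1) and (A2). Let $0\le\alpha<1$, $0\le\beta<1$ and $0\le\eta\le\frac{2(1-\beta)}{\mu+L}$. Then, for all $t\ge0$,*

$$
d_{t+1}\le q^2d_t+\eta^2\sigma_1^2, \tag{4}
$$

*and consequently*

$$
d_t\le h^td_0+\Big(c_0-\frac{\eta^2\sigma_1^2}{\gamma}\Big)(1-\gamma)^t\Big(1-\Big(\frac p{p+1}\Big)^t\Big)+\eta^2\sigma_1^2\,\frac{1-h^t}{\gamma}. \tag{5}
$$

*At $\eta=0$, the quotient $\eta^2\sigma_1^2/\gamma$ is read as its limit $0$.*

For $m=p+1$, inequality (5) is Proposition 1 of [1], with the same constants and the same parameter range. Inequality (4) is stronger, and it never distinguishes leaders from followers.

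The proof shows that the terms of (5) involving $h$ add up to a nonnegative slack. The contraction step, by contrast, cannot be avoided. With $\alpha=\sigma_1=0$, equal starting points and $\eta=2/(\mu+L)$, inequality (5) is the sharp contraction estimate for gradient descent, so any self-contained proof must establish that estimate. The complete proof is in the Supplementary Material.

**Privacy trade-off analysis.** Suppose that independent Gaussian noise with covariance $\sigma_2^2C^2I_n$ is added to gradients satisfying (A2). Then (A2) still holds with $\sigma_1^2+nC^2\sigma_2^2$ in place of $\sigma_1^2$. For $\eta>0$, the limit of the bound (5) therefore rises by $\eta^2nC^2\sigma_2^2/\gamma$, independently of $p$. This is the trade-off of [1], with the dimension factor made explicit. Clipping can bias the gradients, and this statement does not cover that bias.

## 4 Evaluation on Quadratic Instances

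We test the bounds on instances that can be solved exactly. Let $f_j(w)=\frac\mu2\|w\|^2$ for every $j$, and start all workers at the same point.

**Tightness.** Give all workers the same noise $\xi_t$, centered, independent across rounds, and with $E\|\xi_t\|^2=\sigma_1^2$. The workers remain equal, the elastic forces vanish, and $w_{t+1}^j=qw_t^j-\eta\xi_t$. Hence (4) holds with equality for every $p$ and every admissible $\eta$ and $\rho$.

**Comparison with the factor $h$.** The discussion after Proposition 1 in [1] suggests a noise-free rate of $O(h^t)$. This does not follow from (5), and it fails in general. Take $\mu=L=\rho=1$, $p=2$, $\eta=1/4$ and $\sigma_1=0$, which are admissible. Then $d_t=(9/16)^td_0$, whereas $h=1/2$. The bound (5) itself reads $d_t\le(3/4)^td_0$ and is correct.

## Supplementary Material: Proof of Proposition 1

Translate so that $w^*=0$. Stack the iterates and the noises into vectors $x_t,\xi_t\in\mathbb R^{mn}$, so that $d_t=E\|x_t\|^2/m$. Fix a round $t$ and define, for $x=(x^1,\dots,x^m)$,

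$$
\Phi(x)=\frac12\|x\|^2-\eta\sum_jf_j(x^j)-\frac\alpha2\sum_{\{i,j\}\in P_t}\|x^i-x^j\|^2 .
$$

Then $\nabla\Phi(0)=0$, and the update (2) is $x_{t+1}=\nabla\Phi(x_t)-\eta\xi_t$.

**Step 1: the remainder.** Let $R(x,v)=\Phi(x+v)-\Phi(x)-\langle\nabla\Phi(x),v\rangle$. Each worker lies in at most $p$ pairs, so

$$
0\le\sum_{\{i,j\}\in P_t}\|v^i-v^j\|^2\le2\sum_{\{i,j\}\in P_t}\big(\|v^i\|^2+\|v^j\|^2\big)\le2p\|v\|^2 .
$$

The remainder of a quadratic form is that form evaluated at $v$. Together with (1), this gives

$$
(1-\eta L-2\beta)\|v\|^2\le2R(x,v)\le(1-\eta\mu)\|v\|^2 .
$$

The condition $\eta\le\frac{2(1-\beta)}{\mu+L}$ says precisely that $1-\eta L-2\beta\ge-q$. Hence $|R(x,v)|\le\frac q2\|v\|^2$.

**Step 2: four points.** For $x\ne0$ and a unit vector $u$, put $a=\frac12(x+\|x\|u)$ and $b=\frac12(x-\|x\|u)$. Then

$$a+b=x,\qquad a-b=\|x\|u,\qquad\|a\|^2+\|b\|^2=\|x\|^2 .$$

Since $x-a=b$ and $x-b=a$, all values of $\Phi$ cancel in the following sum of four remainders. Using $\nabla\Phi(0)=0$ and Step 1,

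$$
\|x\|\,\langle\nabla\Phi(x),u\rangle=R(0,a)-R(0,b)+R(x,-a)-R(x,-b)\le q\big(\|a\|^2+\|b\|^2\big)=q\|x\|^2 .
$$

Maximizing over $u$ gives $\|\nabla\Phi(x)\|\le q\|x\|$, which also holds at $x=0$.

**Step 3: the noise.** The vector $\nabla\Phi(x_t)$ is $\mathcal F_t$-measurable, and it is square integrable by Step 2 and induction on $t$. By (A2) the cross term vanishes, so

$$
E\|x_{t+1}\|^2=E\|\nabla\Phi(x_t)\|^2+\eta^2E\|\xi_t\|^2\le q^2E\|x_t\|^2+m\eta^2\sigma_1^2 .
$$

Dividing by $m$ proves (4).

**Step 4: the stated form.** Put $\lambda=1-\gamma$ and $S=\eta^2\sigma_1^2/\gamma$. We have

$$\lambda-q^2=\eta\mu^2\Big(\frac2{\mu+L}-\eta\Big)\ge0 .$$

Thus $\lambda\ge0$, and (4) gives $d_{t+1}-S\le\lambda(d_t-S)$. Therefore $d_t\le S+\lambda^t(d_0-S)$. The right side of (5) equals

$$
h^td_0+(c_0-S)(\lambda^t-h^t)+S(1-h^t)=S+\lambda^t(d_0-S)+(c_0-d_0)(\lambda^t-h^t).
$$

The last term is nonnegative because $d_0\le c_0$ and $0\le h\le\lambda$. This proves (5). $\blacksquare$
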